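# Exact Characterization of the Small-Signal $\mathcal L_2$-Gain Curves of Polynomial Systems with Rational Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the $\mathcal L_2$-gain can depend on the bound $r$ imposed on the input amplitude. For forward complete, control-affine polynomial systems with rational coefficients, started at rest, a nonzero function of $r$ is a gain curve if and only if it is nondecreasing, lower semicomputable, and bounded below near zero by a positive multiple of a power of $r$. One input and one output suffice. Above any prescribed positive amplitude, the curve can be matched by a system whose unforced dynamics are globally asymptotically and locally exponentially stable. A second theorem treats one fixed, stable linear filter followed by a static polynomial. The amplitude at which its gain begins to exceed that of its linearization can be any nonnegative upper semicomputable number. It follows that small-signal $\mathcal L_2$ stability is undecidable, and that some stable systems of gain one have no semialgebraic certificate of any finite gain at unit amplitude. The systems constructed have very large dimension.

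**Highlights**

- Theorem 1 gives necessary and sufficient conditions for a function to be the gain curve of a forward complete polynomial system with rational coefficients.
- Theorem 2 shows that the largest amplitude at which the linearization's gain remains valid can be uncomputable, even when the dynamics are linear and stable.
- Searches over piecewise affine, polynomial, or other semialgebraic storage and barrier functions are incomplete.

## 1. Introduction

The $\mathcal L_2$-gain measures energy amplification and is the quantity needed by the Small-Gain Theorem [3]. For a stable linear system it is a single number that can be computed efficiently [4]. For a nonlinear system it depends on how large the input may be. The object of interest is then the *gain curve* $\gamma(r)$, the gain over inputs of amplitude at most $r$.

Most work on this curve seeks upper bounds. If the linearization is exponentially stable, $\gamma(r)$ tends to its $\mathcal H_\infty$ norm as $r\to0$ [5]. Local bounds can be found with polynomial storage functions [6] or, for Lur'e systems, with scaled relative graphs [7]. Lavaei and Bridgeman [1] pair a continuous piecewise affine (CPA) storage function with a robust barrier function. They minimize the gain bound, maximize the admissible amplitude, and suggest refining the triangulation when the search stalls. Their storage function search was convexified and extended in [2]. Exact gains are known for special classes [8]. These results leave open what the true tradeoff between gain and amplitude can be, and whether a rich enough search always finds it.

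The closest negative results concern internal stability. Stability properties are undecidable for switched linear systems in discrete time [9] and continuous time [13], for neural network feedback loops [10], and for polynomial vector fields [11, 12]. In those results stability itself is the unknown. They do not determine which gains occur, and they do not address systems whose stability is evident.

This paper makes the following contributions for forward complete, control-affine polynomial systems with rational coefficients:

- Characterizing all gain curves. Apart from monotonicity, approximability from below, and a finite order of vanishing at zero, a nonzero curve obeys no restriction.
- Characterizing the amplitudes at which the gain of a stable Wiener or bilinear system can depart from a linearized gain of one. In particular, the equality case left open by the linearization theorem of [5] is undecidable.
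- Showing that small-signal finite-gain $\mathcal L_2$ stability is $\Sigma^0_2$-complete, and hence strictly harder than the halting problem.
- Showing that semialgebraic certificates can miss a finite gain entirely.

Characterizing a dynamical invariant by semicomputability follows the example of Hochman and Meyerovitch [14]. Forcing a real parameter to be an integer through the zeros of a sine goes back to Jaśkowski [15] and Adler [16]. What is needed here is a quantitative version of that device which holds for every input, operates through one scalar channel, and loses almost no energy.

## 2. Preliminaries

**Notation.** The Euclidean norm is $|\cdot|$, the $\mathcal L_2$ norm is $\|\cdot\|$, and $u_\tau$ is the truncation of $u$ to $[0,\tau]$. The amplitude of $u$ is $\sup_t\max_i|u^{(i)}(t)|$. The mean of a periodic function is $\langle\cdot\rangle$. Responses from rest are extended by zero to negative times.

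The letters $c,C$ denote positive constants that may change from line to line. They do not depend on time, the input, or its amplitude bound $r$. They can be computed from the data, since they come from bounds on explicit polynomials and impulse responses. The parameter $\varepsilon$ tends to zero through reciprocals of integers, and $O(\cdot)$ is uniform in time.

**Definition 1** (Small-signal $\mathcal L_2$ stability [17, Def. 5.2]). A mapping $u\mapsto y$ is small-signal finite-gain $\mathcal L_2$ stable if there are $r>0$ and $\gamma_1,\gamma_2\ge0$ such that
$$\|y_\tau\|\le\gamma_1\|u_\tau\|+\gamma_2\tag{1}$$
for all $\tau\geq0$ and all inputs of amplitude at most $r$. □

A set is recursively enumerable (r.e.) if some program lists its elements.

**Definition 2** (Semicomputability). A function $\varphi:(0,\infty)\to[0,\infty]$ is *nondecreasing and lower semicomputable* if there is an r.e. set $S\subseteq\mathbb Q_{>0}^2$ with
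$$\varphi(r)=\sup\{g:(\rho,g)\in S,\ \rho<r\},\tag{2}$$
where $\sup\emptyset=0$. A real number is lower (upper) semicomputable if it is the supremum (infimum) of a computable sequence of rationals. □

The first lemma is the Davis–Putnam–Robinson–Matiyasevich theorem in its universal form. Lagrange's four-square theorem lets the unknowns range over $\mathbb Z$.

**Lemma 1** ([18]). There are absolute constants $k\ge3$ and $d\ge1$ with the following property. From a program listing a set $\mathcal E$ of triples of positive integers, one can compute $P\in\mathbb Z[N_1,\dots,N_k]$ of degree at most $d$ such that
$$\mathcal E=\{(N_1,N_2,N_3):N\in\mathbb Z^k,\ P(N)=0\}.\qquad\square$$

Zeros of $P$ will be represented by frequency ratios. Let $v=(b,\xi,q)$, where $b=(b_0,\dots,b_k)\in\mathbb R^{k+1}$, $\xi=(\xi_0,\dots,\xi_k)\in\mathbb C^{k+1}$, and $q\in\mathbb R^k$. Thus $v$ has $4k+3$ real coordinates. Let $\hat P(b)=b_0^dP(b_1/b_0,\dots,b_k/b_0)$. The residual vector $R_0(v,\dot v)$ has the components
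$$\begin{gathered}
\dot b_j,\qquad \dot\xi_j-ib_j\xi_j,\qquad |\xi_j|^2-b_0^2\qquad(0\le j\le k),\\
b_0\operatorname{Im}\xi_j-q_j\operatorname{Im}\xi_0\quad(1\le j\le k),\qquad \hat P(b).
\end{gathered}$$
If $N$ is an integer zero of $P$ and $N_0=1$, then $R_0$ vanishes along
$$b_j=\varepsilon N_j,\qquad \xi_j=\varepsilon e^{iN_j\varepsilon t},\qquad q_j=\varepsilon\frac{\sin(N_j\varepsilon t)}{\sin(\varepsilon t)}.\tag{3}$$
This signal has the form $\varepsilon\bar v(\varepsilon t)$ with $\bar v$ smooth and $2\pi$-periodic. The next lemma is a quantitative converse. Throughout, $M=d+3$.

**Lemma 2.** One can compute $c_1\in(0,1/2000]$ from $P$ such that the following holds. Suppose that $v$ is continuously differentiable, $|b(t)|\le1$, $\alpha=|b_0(t)|>0$, and
$$|R_0|\le\lambda:=c_1\alpha^M\quad\text{on }I=[t-7/\alpha,t].$$
Then $P$ has an integer zero $N$ with $|b_j(t)/b_0(t)-N_j|\le1/4$ for $1\le j\le k$. □

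*Proof.* Put $\beta_j=b_j(t)$. On $I$, we have $|b_j-\beta_j|\le7\lambda/\alpha\le\alpha/2$. Hence $|\xi_j|\le2\alpha$ and $|\dot\xi_j-i\beta_j\xi_j|\le15\lambda$. Also $\big||\xi_j(t)|-\alpha\big|\le\lambda/\alpha$. Integrating gives phases $\psi_j$ such that
$$|\xi_j(t')-\alpha e^{i(\beta_jt'+\psi_j)}|\le\alpha\delta\quad(t'\in I),\qquad \delta=106\lambda/\alpha^2\le0.053.$$

The phase $\beta_0t'+\psi_0$ sweeps an interval of length $7>2\pi+4\delta$. This interval contains the $2\delta$-neighborhoods of two consecutive multiples of $\pi$. Since $\sin2\delta>\delta$, the function $\operatorname{Im}\xi_0$ changes sign across each. It therefore has zeros $t_1<t_2$ in $I$ with $|\alpha(t_2-t_1)-\pi|\le4\delta$.

At these two times, $|\operatorname{Im}\xi_j|\le2\lambda/\alpha\le\alpha\delta$, so $|\sin(\beta_jt_l+\psi_j)|\le2\delta$ for $l=1,2$. Thus $\beta_j(t_2-t_1)$ is within $2\pi\delta$ of $\pi\mathbb Z$. As $|\beta_j|\le1$, there are integers $N_j$ with
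$$|\beta_j/\beta_0-N_j|\le2\delta+\frac{4\delta}{\pi\alpha}\le\frac{4\delta}{\alpha}=424c_1\alpha^d\le\frac14 .$$
Let $\Lambda$ be a Lipschitz constant of $\hat P$ on $[-2,2]^{k+1}$ in the maximum norm. Then
$$\alpha^d|P(N)|=|\hat P(\beta_0,\beta_0N)|\le c_1(1+424\Lambda)\alpha^d.$$
Choosing $c_1<(1+424\Lambda)^{-1}$ forces the integer $P(N)$ to vanish. ∎

The following lemma transmits several slow signals through one input by amplitude modulation.

**Lemma 3.** Let $\ell\ge1$, let $K\ge2$ be even, and let $J=K(2\ell+3)$ and $\nu\ge J+3$. One can compute, with rational coefficients,

- a controllable single-input filter $\dot x=Ax+Bu$ with $A$ Hurwitz,
- a linear output $w$ whose transfer function $H$ has relative degree at least $\nu$ and satisfies $H(0)=\|H\|_{\mathcal H_\infty}=1$,
- a linear form $\eta$ and quadratic forms $v_1,\dots,v_\ell$ in $(w,\dot w,\dots,w^{(J)})$,

and a constant $C_0\ge1$, such that the following hold.

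(a) Every response from rest to an input of amplitude at most $r$ satisfies $\big|\int_{t-T}^t\eta\big|\le r(T+C_0)$ for all $t,T\ge0$.

(b) Let $\bar v:\mathbb R\to\mathbb R^\ell$ be smooth and $2\pi$-periodic, and let $0<\bar\eta<r$. For small $\varepsilon$, there is a nonzero periodic input $u_\varepsilon$ of amplitude at most $r$ whose periodic response satisfies
$$\eta=\bar\eta+O(\varepsilon^K),\qquad v=\varepsilon\bar v(\varepsilon t)+O(\varepsilon^K),\qquad \langle w^2\rangle\ge(1-O(\varepsilon^K))\langle u_\varepsilon^2\rangle.$$
The first two estimates may be differentiated twice in time. □

*Proof.* Define
$$Y(s)=(s+1)\prod_{j=1}^{\ell+1}(s+j),\qquad Z(s)=s^2\prod_{j=1}^{\ell+1}(s^2+j^2),$$
$$H(s)=\left(\frac{(Y(s)Y(-s))^K-Z(s)^K}{Y(s)^{2K}}\right)^{\nu}.$$
The leading terms of the numerator cancel because $K$ is even, so the relative degree is at least $\nu$. Moreover, $H(0)=1$ and
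$$|H(i\omega)|=\left(1-\Big(\frac{\omega^2}{1+\omega^2}\prod_{j=1}^{\ell+1}\frac{\omega^2-j^2}{\omega^2+j^2}\Big)^K\right)^\nu .$$
Consequently, for every integer $l$ with $|l|\le\ell+1$ and every real $\omega$,
$$0\le1-|H(i(l+\omega))|^2\le C|\omega|^K.\tag{4}$$
Take the controllable canonical realization of $H$. The derivatives $w,\dots,w^{(\nu-1)}$ are linear functions of its state.

Since $H(il)\ne0$, Hermite interpolation gives unique polynomials $L_0,\dots,L_{\ell+1}$ over $\mathbb Q(i)$, of degree less than $J$, such that $L_jH-\delta_{jl}$ vanishes to order at least $K$ at each $s=il$, $|l|\le\ell+1$. Here $\delta_{jl}$ is the Kronecker symbol. By uniqueness, $L_0$ is real. Each $L_jH$ is bounded on the imaginary axis, so
$$|(L_jH)(i(l+\omega))-\delta_{jl}|\le C|\omega|^K\qquad(\omega\in\mathbb R).\tag{5}$$
Set $\zeta_j=L_j(d/dt)w$, $\eta=\zeta_0$, and $v_j=|\zeta_j|^2-|\zeta_{\ell+1}|^2$ for $1\le j\le\ell$.

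The transfer function from $u$ to $\int_0^t(\eta-u)$ is $(L_0H-1)/s$. It is stable and strictly proper, so this integral is bounded by $Cr$. This proves (a).

For (b), fix $a>0$ with $\bar\eta+2(\ell+1)a<r$. Define the envelopes
$$a_0=\bar\eta,\qquad a_{\pm j}=(a^2+\varepsilon\bar v_j)^{1/2}\quad(1\le j\le\ell),\qquad a_{\pm(\ell+1)}=a,$$
and let $u_\varepsilon(t)=\sum_{|l|\le\ell+1}a_l(\varepsilon t)e^{ilt}$. This input is real, has period $2\pi/\varepsilon$, and has amplitude less than $r$ for small $\varepsilon$.

The Fourier coefficients $\hat a_{l,n}$ of the envelopes decay faster than any power of $|n|$, uniformly in small $\varepsilon$. By (5),
$$|\zeta_j(t)-a_j(\varepsilon t)e^{ijt}|\le C\sum_{l,n}|\hat a_{l,n}|\,|\varepsilon n|^K=O(\varepsilon^K).$$
Each time derivative only adds a factor $|l+\varepsilon n|$ to the summand. This gives the estimates for $\eta$ and $v$. Finally, Parseval's identity, the triangle inequality, and (4) yield
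$$\big(\langle u_\varepsilon^2\rangle-\langle w^2\rangle\big)^{1/2}\le C\sum_{l,n}|\hat a_{l,n}|\,|\varepsilon n|^{K/2}=O(\varepsilon^{K/2}),$$
while $\langle u_\varepsilon^2\rangle\to\bar\eta^2+2(\ell+1)a^2>0$. ∎

## 3. Problem Statement

In this paper, a *polynomial system* is
$$\dot x=f(x)+G(x)u,\qquad y=h(x),\tag{6}$$
where $f,G,h$ are polynomial with rational coefficients, $f(0)=0$, and $h(0)=0$. It is assumed forward complete, meaning that the response from rest to each bounded measurable input exists for all time. Its gain curve is
$$\gamma(r)=\sup\left\{\frac{\|y_\tau\|}{\|u_\tau\|}:\ x(0)=0,\ u\text{ has amplitude at most }r,\ \|u_\tau\|>0\right\}.$$
The problem is to determine which functions arise as $\gamma$, and what can be computed about them.

The analysis in [1] allows a bias and initial states near the origin. To cover that setting, let the *regional gain* $\gamma^\circ(r)$ be the infimum of those $\gamma_1$ for which (1) holds at amplitude $r$, with some $\gamma_2$, for all initial states in some neighborhood of the origin. The constructions below control both $\gamma$ and $\gamma^\circ$.

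All lower bounds in the constructions come from responses from rest with $\|u_\tau\|\to\infty$ and $\liminf_\tau\|y_\tau\|/\|u_\tau\|\ge g$. Such a response rules out (1) for every $\gamma_1<g$, whatever the bias. Note that $G(0)\ne0$ is allowed, as in [2]. If $G(0)=0$, the response from rest vanishes.

## 4. Main Results

Both theorems use a polynomial test that checks whether the input encodes an element of an r.e. set. An input that fails the test must first pay a penalty.

Fix an r.e. set $S\subseteq\mathbb Q_{>0}^2$ and an even $K\geq2$. Let $\mathcal E$ be the r.e. set of integer triples with $N_1,N_2,N_3\ge2$ for which some $(\rho,g)\in S$ satisfies
$$\rho<\frac{N_2-1}{N_3+2},\qquad\Big(\frac{N_1+1}{N_3-1}\Big)^2<g.\tag{7}$$
Take $P$ from Lemma 1 and $c_1$ from Lemma 2. Take the filter of Lemma 3 with $\ell=4k+3$ and $\nu=(M+4)J$, and identify its outputs $v$ with $(b,\xi,q)$. Define
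$$R=(R_0,\ \dot\eta,\ \eta b_3-b_2),\qquad Q=|R|^2+|\dot R|^2.$$
Since $\nu\ge J+3$, the quantities $b,\eta,R,\dot R$ are polynomials in the filter state $x$, and they vanish at $x=0$.

Along a response from rest, write $\alpha=|b_0(t)|$ and $\lambda=c_1\alpha^M$. Call $t$ *active* if $0<C_0|b(t)|^2\le\alpha$. At an active time,
$$\alpha\le|b(t)|\le1/C_0\le1,\qquad |b(t)|^2\le\alpha.$$
An active time is *good* if $|R|\le\lambda$ on $[t-7/\alpha,t]$, and *bad* otherwise.

**Lemma 4.** Statements (a)–(c) hold for every response from rest to an input of amplitude at most $r$.

(a) If $t$ is good, there is $(\rho,g)\in S$ with $\rho<r$ and $b_1(t)^2\le g\,b_3(t)^2$.

(b) If $t$ is bad, then $\int_{t-8/\alpha}^tQ\ge\lambda^2/2$.

(c) If $t$ is bad and $r\le1$, then $\int_{t-9/\alpha}^tw^2Q\ge c\,\alpha^{3M+6}$.

(d) Let $(\rho,g)\in S$, $\rho\le\rho'<r$, and $0<g'<g$. Then $P$ has an integer zero $N$ with $\rho'<N_2/N_3<r$ and $(N_1/N_3)^2>g'$. Moreover, there are nonzero periodic inputs $u_\varepsilon$ of amplitude at most $r$ whose periodic responses satisfy
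$$\begin{gathered}
b=\varepsilon(1,N)+O(\varepsilon^K),\qquad \eta=N_2/N_3+O(\varepsilon^K),\\
Q=O(\varepsilon^{2K}),\qquad \langle w^2\rangle\ge(1-O(\varepsilon^K))\langle u_\varepsilon^2\rangle.\qquad\square
\end{gathered}$$

*Proof.* (a) Lemma 2 gives a zero $N$ of $P$ with $|n_j-N_j|\le1/4$, where $n_j=b_j(t)/b_0(t)$. Hence (7) holds for some $(\rho,g)\in S$, and $(n_1/n_3)^2<g$.

Averaging $\eta$ over $[t-7/\alpha,t]$ and using $|\dot\eta|\le\lambda$ and Lemma 3(a) gives
$$\eta(t)\le r(1+C_0\alpha/7)+7\lambda/\alpha.$$
The last residual gives $n_2\le\eta(t)n_3+\lambda/\alpha$. Since $0<n_3\alpha\le1/C_0$, it follows that
$$n_2\le r(n_3+1)+8\lambda/\alpha^2.$$
Therefore $N_2-1\le r(N_3+2)$, and $\rho<r$ by (7).

(b) Let $t_0$ be the last time in $[t-7/\alpha,t]$ at which $|R|\ge\lambda$. Then
$$\lambda^2\le|R(t_0)|^2\le\int_{t_0-1}^{t_0}\big(|R|^2+2|R||\dot R|\big)\le2\int_{t_0-1}^{t_0}Q.$$

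(c) Keep $t_0$ as in (b). Since $|\dot b_0|\le\lambda$ on $(t_0,t]$, we have $|b_0(t_0)|\ge\alpha/2$. Because $b_0$ is a quadratic form in $w,\dots,w^{(J)}$, some $j\le J$ has $|w^{(j)}(t_0)|\ge c\alpha$. Also, some real component $R_i$ of $R$ has $|R_i(t_0)|\ge c\alpha^M$.

Put $D=(M+2)J$. The derivatives of $w$ and $R_i$ of order less than $D$ are polynomials in $x$, because $J+D\le\nu-1$. For $r\le1$, they are therefore uniformly bounded and uniformly Lipschitz in time.

All real polynomials $F_1,F_2$ of degree less than $D$ satisfy
$$|F_1^{(j)}(0)|\,|F_2(0)|\le C\max_{[-1,0]}|F_1F_2|.$$
This follows by normalizing both factors and using compactness, since a product of nonzero polynomials is nonzero. Apply it to the Taylor polynomials of $w(t_0+\Delta\,\cdot)$ and $R_i(t_0+\Delta\,\cdot)$, where $0<\Delta\le1$, to obtain
$$c\,\Delta^J\alpha^{M+1}\le\max_{[t_0-\Delta,t_0]}|wR_i|+C\Delta^D.$$
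Choose $\Delta^J=\vartheta\alpha$ with $\vartheta$ a small constant. Then $\Delta^D=(\vartheta\alpha)^{M+2}$, so the maximum is at least $c\alpha^{M+2}$.

Since $wR_i$ is uniformly Lipschitz, $|wR_i|$ exceeds half of this bound on an interval of length $c\alpha^{M+2}\le1$ ending at the maximizer. That interval lies in $[t-9/\alpha,t]$. Integrating $(wR_i)^2\le w^2Q$ over it proves (c).

(d) Choose positive integers with $\rho'<N_2/N_3<r$ and $g'<(N_1/N_3)^2<g$. After multiplication by a large common factor they satisfy (7), so they extend to a zero $N$ of $P$. Apply Lemma 3(b) to the signal (3) with $\bar\eta=N_2/N_3$. The residual $R$ vanishes identically on these ideal signals, so $R$ and $\dot R$ are $O(\varepsilon^K)$. ∎

Penalties belonging to different bad times may overlap. The following inequality accounts for this. Let $\mathcal B_\tau$ be the set of bad times in $[0,\tau]$, and let $F\ge0$ vanish at negative times. For $t'\in[t-9/\alpha,t]$, we have $\alpha^2\le100(1+t-t')^{-2}$. Hence, by Tonelli's theorem,
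$$\int_{\mathcal B_\tau}\alpha^2\int_{t-9/\alpha}^tF(t')\,dt'\,dt\le100\int_0^\tau F.\tag{8}$$

The gain curves can now be characterized.

**Theorem 1.** Let $\varphi:(0,\infty)\to[0,\infty]$ be not identically zero. Then $\varphi$ is the gain curve of a polynomial system if and only if

1. $\varphi$ is nondecreasing and lower semicomputable, and
2. $\varphi(r)\ge\kappa\min(r,1)^p$ for all $r>0$, for some rational $\kappa>0$ and some integer $p\ge0$.

When these conditions hold, the following systems exist.

(a) A single-input, single-output polynomial system, whose unforced origin is Lyapunov stable, with $\gamma=\gamma^\circ=\varphi$ on $(0,\infty)$.

(b) For each rational $r_0>0$, a single-input, single-output polynomial system, whose unforced origin is globally asymptotically and locally exponentially stable, with $\gamma=\gamma^\circ=\varphi$ on $(r_0,\infty)$ and $\gamma\le\varphi$ everywhere.

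These systems can be computed from $\kappa$, $p$, $r_0$, and a program listing a set $S$ as in (2). Their dimensions and degrees are bounded in terms of $p$ alone. □

*Proof.* **Necessity.** Let $S$ consist of the positive rational pairs $(\rho,g)$ for which some step input with rational data and amplitude at most $\rho$ satisfies $\|y_\tau\|>g\|u_\tau\|$ at some rational $\tau$. Solutions of polynomial differential equations can be computed to any accuracy on their interval of existence [20], so $S$ is r.e.

On a bounded time interval, each input of amplitude at most $r$ is an $\mathcal L_2$ limit of such step inputs with amplitudes less than $r$. The corresponding states converge uniformly [19, Ch. 2]. Thus $\gamma$ satisfies (2).

Since $\gamma\not\equiv0$, some bounded $u$ produces $\|y_\tau\|>0$. The output energy on $[0,\tau]$ produced by $\sigma u$ is a real-analytic function of $\sigma\in\mathbb R$, by forward completeness and analytic dependence on parameters. It is not identically zero, so its zero at $\sigma=0$ has finite order. This and monotonicity give condition 2.

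**Construction.** Let $S$ represent $\varphi$. Let $\mu$ be the least even integer with $\mu\ge2M+2+p$, and use the test above with $K=\mu+4$. For a rational $\theta\in(0,1]$ to be chosen, consider
$$\begin{gathered}
\dot x=Ax+Bu,\qquad \dot z=-\Gamma z+\theta b_0^\mu b_1^2,\qquad y=zw,\\
\Gamma=Q+|b|^{\mu+4}+\theta b_0^\mu b_3^2.
\end{gathered}\tag{9}$$
This is a polynomial system. Since $\Gamma\ge0$, we have $|z(t)|\le|z(0)|+\int_0^t\theta b_0^\mu b_1^2$. With $u=0$, the state $x$ decays exponentially, so the origin is Lyapunov stable.

**Upper bound.** Fix $r$ with $\Phi:=\varphi(r)<\infty$. Let $u$ have amplitude at most $r$, and let $x(0)=0$ and $|z(0)|\le\Phi$. We show that $|z|\le\Phi$ for all time. The forcing of $z$ is nonnegative, so $z\ge\min(z(0),0)\ge-\Phi$.

With $E(t)=\exp\int_0^t\Gamma$, equation (9) gives
$$E(\tau)(z(\tau)-\Phi)\le\int_0^\tau E\,\Psi-\Phi\int_0^\tau EQ,\tag{10}$$
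where
$$\Psi=\theta b_0^\mu(b_1^2-\Phi b_3^2)-\Phi|b|^{\mu+4}.$$
Since $|b|\le Cr^2$, condition 2 gives a constant $c_2>0$, independent of $r$, such that
$$\Phi\ge c_2\min(|b(t)|,1)^p\quad\text{for all }t.\tag{11}$$

At a good time, $\Psi\le0$ by Lemma 4(a).

At an inactive time, $\alpha\le\min(|b|,C_0|b|^2)$. Since $\mu\ge p+2$, treating $|b|\le1$ and $|b|>1$ separately gives
$$b_0^\mu b_1^2\le C_0^\mu\min(|b|,1)^p\,|b|^{\mu+4}.$$
By (11), $\Psi\le0$ at such a time if $\theta\le c_2C_0^{-\mu}$.

At a bad time, (11) gives
$$\Psi\le\theta\alpha^\mu\le(\theta\Phi/c_2)\,\alpha^{2M+2}.\tag{12}$$
By Lemma 4(b), there is $t_1\in[t-8/\alpha,t]$ with $\int_{t_1}^tQ=\lambda^2/2$. As $|\dot b|^2\le Q$, the Cauchy–Schwarz inequality yields
$$|b(t')-b(t)|\le2\lambda/\sqrt\alpha\le\alpha/2\qquad(t_1\le t'\le t).$$
In particular, $t_1>0$ and $|b(t')|^2\le4\alpha$ on this interval. Thus $\Gamma-Q\le C\alpha$ there, and $\int_{t_1}^t\Gamma\le C$, with $C$ independent of $\theta\le1$. It follows that $E(t)\le CE(t')$ on $[t_1,t]$, so
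$$E(t)\,\alpha^{2M}\le C\int_{t_1}^tEQ.$$
Applying (8) with $F=EQ$ gives a constant $C_1$, independent of $\theta$ and $r$, with
$$\int_{\mathcal B_\tau}E\,\alpha^{2M+2}\le C_1\int_0^\tau EQ.$$

Fix $\theta\le\min(1,c_2C_0^{-\mu},c_2/C_1)$. By (12), the right side of (10) is nonpositive. Hence $|z|\le\Phi$, and $\|y_\tau\|\le\Phi\|w_\tau\|\le\Phi\|u_\tau\|$. This proves $\gamma(r)\le\varphi(r)$.

**Nonzero initial states.** By controllability, each sufficiently small $x(0)$ is reached from $x(-1)=0$ by an input of amplitude at most $C|x(0)|\le r$. On $[-1,0]$, both $\Gamma$ and the forcing of $z$ are then small. Each sufficiently small $z(0)$ is therefore reached from some $z(-1)$ with $|z(-1)|\le\Phi$. The upper bound, applied from time $-1$, gives $|z|\le\Phi$. Hence
$$\|y_\tau\|\le\Phi\|u_\tau\|+C\Phi|x(0)|,$$
and $\gamma^\circ(r)\le\varphi(r)$.

**Lower bound.** Let $(\rho,g)\in S$ with $\rho<r$, and let $0<g'<g$. Along the periodic response of Lemma 4(d),
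$$\Gamma=\theta\varepsilon^{\mu+2}N_3^2(1+o(1)),\qquad \theta b_0^\mu b_1^2=\theta\varepsilon^{\mu+2}N_1^2(1+o(1)).$$
The filter's response from rest converges to this periodic response. For each sufficiently small $\varepsilon$, scalar comparison therefore gives $\liminf_{t\to\infty}z(t)\ge g'$. Consequently,
$$\liminf_{\tau\to\infty}\frac{\|y_\tau\|}{\|(u_\varepsilon)_\tau\|}\ge g'(1-O(\varepsilon^K)).$$
Let $\varepsilon\to0$ and $g'\to g$, and take the supremum in (2). This gives $\gamma(r),\gamma^\circ(r)\ge\varphi(r)$, including when $\varphi(r)=\infty$. Part (a) follows.

**Exponential stability.** For (b), add a scalar state $\chi$ and replace $\Gamma$ in (9) by $\tilde\Gamma$, where
$$\dot\chi=\chi(\eta^2-r_0^2-\chi^2)+Q,\qquad \tilde\Gamma=\Gamma+(\eta^2-r_0^2-\chi^2)^2.$$
Denote the modified state by $\tilde z$, so that $y=\tilde zw$. The system is forward complete, and its Jacobian at the origin is $\operatorname{diag}(A,-r_0^2,-r_0^4)$. With $u=0$ and any initial state, $x\to0$, then $\chi\to0$ and $\tilde\Gamma\to r_0^4$, and finally $\tilde z\to0$. This proves the stability claims.

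Let $z\ge0$ solve (9) from $\max(\tilde z(0),0)$. Since $\tilde\Gamma\ge\Gamma$, comparison gives $\min(\tilde z(0),0)\le\tilde z\le z$. Both upper bounds therefore persist.

For $r>r_0$, use Lemma 4(d) with $\rho'=\max(\rho,r_0)$, so that $e_0:=(N_2/N_3)^2-r_0^2>0$. Along the response from rest, $\eta$ is not constant. Thus $Q$ is positive at some time, after which $\chi>0$. For large $t$,
$$\dot\chi=\chi\big(e_0+O(\varepsilon^K)-\chi^2\big)+Q,\qquad 0\le Q=O(\varepsilon^{2K}).$$
Scalar comparison gives $\chi^2=e_0+O(\varepsilon^K)$ for all sufficiently large $t$. Hence, eventually, $\tilde\Gamma-\Gamma=O(\varepsilon^{2K})=o(\varepsilon^{\mu+2})$, and the lower bound is unchanged.

Finally, the filter and $\mu$ depend only on $k,d,p$, and every constant used to choose $\theta$ is computable. ∎

Note that $r_0$ cannot be removed from (b), because an exponentially stable linearization fixes the limit of $\gamma$ at zero [5]. Note also that when $\varphi(r)<\infty$, the trajectories starting near the origin are uniformly bounded. The closure of their union is a compact, robustly positive-invariant neighborhood of the origin, so the theorem does not rely on the state escaping to infinity.

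The state $z$ in (9) can hold information for a long time. The next theorem concerns systems that forget their initial state exponentially fast under every bounded input.

**Theorem 2.** There are a fixed single-input filter $\dot x=Ax+Bu$ with rational entries and $A$ Hurwitz, a fixed linear output $w(x)$ with $\mathcal H_\infty$ norm one, and a fixed degree bound with the following property. For every upper semicomputable $r_*\in[0,\infty)$, there is a scalar polynomial $h(x)=w(x)+O(|x|^2)$, with rational coefficients and within that degree bound, such that the Wiener system
$$\dot x=Ax+Bu,\qquad y=h(x)\tag{13}$$
satisfies
$$\gamma(r)=\gamma^\circ(r)=1\quad(0<r\le r_*),\qquad \gamma(r),\gamma^\circ(r)>1\quad(r>r_*).\tag{14}$$
The polynomial can be computed from a program listing positive rationals with infimum $r_*$. Property (14) can also be realized by a single-input bilinear system of fixed dimension with Hurwitz drift and a scalar linear output.

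Conversely, for every polynomial system, $\inf\{r:\gamma(r)>1\}$ is upper semicomputable whenever it is finite. □

*Proof.* For the converse, represent $\gamma$ as in (2). The stated infimum equals $\inf\{\rho:(\rho,g)\in S,\ g>1\}$.

Replacing $h(x)$ by $\sigma h(x/\sigma)$, with $\sigma>0$ rational, multiplies the threshold by $\sigma$. We may thus assume that the list contains $1$, so $r_*\le1$. Let $S$ consist of the pairs $(\rho,1)$ with $\rho$ in the list. Fix an even $\mu\ge3M+8$ and use the test with $K=\mu+2$. The filter then depends only on $k$ and $d$. Define
$$h=w\,(1-\theta_1\Pi+\theta_2b_0^\mu),\qquad \Pi=Q+|b|^{\mu+2}.$$
Choose the positive rationals $\theta_1,\theta_2$ so that $\theta_1\Pi\le1$ and $\theta_2b_0^\mu\le1$ along all responses from rest to inputs of amplitude at most one. Along these responses,
$$y^2\le w^2\,(1-\theta_1\Pi+3\theta_2b_0^\mu).\tag{15}$$

Suppose $0<r\le r_*$. By Lemma 4(a), no time is good. At inactive times, $b_0^\mu\le C_0^2|b|^{\mu+2}$. For the bad times, boundedness of $w$, Lemma 4(c), and (8) give
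$$\int_{\mathcal B_\tau}w^2b_0^\mu\le C\int_{\mathcal B_\tau}\alpha^{3M+8}\le C\int_0^\tau w^2Q.$$
Hence $\int_0^\tau w^2b_0^\mu\le C_2\int_0^\tau w^2\Pi$, where $C_2$ is computable without knowing $r_*$. Decrease $\theta_2$ so that $3\theta_2C_2\le\theta_1$. Then (15) yields
$$\|y_\tau\|\le\|w_\tau\|\le\|u_\tau\|.$$
A bounded initial state changes $y$ by a uniformly exponentially decaying term, so $\gamma^\circ(r)\le1$ as well. Small constant inputs give the reverse inequalities, since $H(0)=1$.

Suppose $r>r_*$. Some $(\rho,1)\in S$ has $\rho<r$. Along the periodic response of Lemma 4(d), $\Pi=O(\varepsilon^{\mu+2})$ and $b_0^\mu=\varepsilon^\mu(1+o(1))$. For small $\varepsilon$,
$$\langle y^2\rangle\ge(1+\theta_2\varepsilon^\mu)(1-O(\varepsilon^{\mu+2}))\langle u_\varepsilon^2\rangle>\langle u_\varepsilon^2\rangle.$$
The response from rest has the same long-time averages, which proves (14).

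For the bilinear realization, use the standard monomial lifting [21]. The vector $X$ of monomials in $x$, of degrees one up to the degree bound, satisfies
$$\dot X=A_1X+uA_2X+B_1u,$$
and $y$ is linear in $X$. When the monomials are ordered by degree, $A_1$ is block diagonal and Hurwitz, and $A_2$ is strictly block lower triangular. The response from rest is unchanged. By triangularity, the effect of the initial state decays exponentially, uniformly over inputs of any given amplitude. Thus (14) persists. ∎

Note that all the systems (13) share the same linearization. At every amplitude, they also share a quadratic robust barrier function. The difficulty lies entirely in the gain inequality.

## 5. Consequences for Algorithms

### 5.1. Decision Problems

A property is $\Pi^0_1$ if its failure is r.e. It is $\Sigma^0_2$ if it asserts the existence of a finite object with a $\Pi^0_1$ property. Nonhalting is $\Pi^0_1$-complete, and finiteness of an r.e. set is $\Sigma^0_2$-complete [22]. Below, instances are assumed to be polynomial systems in the sense of Section 3.

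**Corollary 1.** The following hold already for single-input, single-output systems of fixed dimension and bounded degree.

(a) Small-signal finite-gain $\mathcal L_2$ stability of the response from rest is $\Sigma^0_2$-complete, even when the unforced origin is Lyapunov stable.

(b) For Wiener or bilinear systems with Hurwitz drift, the property $\gamma(1)\le1$ is $\Pi^0_1$-complete. The property that $\gamma(r)\le1$ for some $r>0$ is $\Sigma^0_2$-complete. □

*Proof.* For rational $r,\gamma_1,\gamma_2$, a violation of (1) is witnessed by a rational step input, as in the proof of Theorem 1. This places each property in the stated class.

Let $W$ be an r.e. set of positive integers. For (a), apply Theorem 1(a) to the constant $\varphi=\sup(W\cup\{1\})$, with $\kappa=1$ and $p=0$. The resulting system satisfies Definition 1 exactly when $W$ is finite.

For (b), apply Theorem 2 to $r_*=\inf\{1/n:n\in W\cup\{1\}\}$, which is positive exactly when $W$ is finite. For the first property, let $W$ be empty if a given program never halts, and let it contain every positive integer if the program halts. Then $r_*=1$ or $r_*=0$, respectively. ∎

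### 5.2. Limits of Certificate Refinement

Call $(\mathcal A,V)$ a *semialgebraic certificate of gain $\gamma_1$ at amplitude $r$* if the following hold.

- The set $\mathcal A$ is closed, is semialgebraic, and contains the origin.
- The function $V$ is semialgebraic and locally Lipschitz on the state space, and is nonnegative on $\mathcal A$.
- For all $x\in\mathcal A$ and all $u$ with $\max_i|u^{(i)}|\le r$, the vector $f(x)+G(x)u$ lies in the contingent cone of $\mathcal A$ at $x$. The upper Dini derivative of $V$ along this vector is at most $\gamma_1^2|u|^2-|h(x)|^2$.

This class covers CPA, polynomial, and piecewise polynomial storage and barrier functions, with any finite number of semialgebraic pieces and arbitrary real coefficients.

**Corollary 2.**

(a) Some polynomial system has a globally asymptotically and locally exponentially stable unforced origin, satisfies $\gamma(1)=\sup_r\gamma(r)=1$, and has no semialgebraic certificate of any finite gain at amplitude one.

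(b) Some system (13) satisfies $\gamma(1)=1$ and has no semialgebraic certificate of gain one at any positive amplitude. □

*Proof.* A certificate makes $\mathcal A$ invariant under step inputs by Nagumo's theorem [23]. Integration gives (1) from rest with $\gamma_2=\sqrt{V(0)}$. Approximation extends this to all inputs of amplitude at most $r$.

Fix the number and degrees of the polynomials describing $\mathcal A$ and the graph of $V$. The existence of a certificate, with $r$ or $\gamma_1$ also quantified if desired, is then a first-order sentence over the reals. It is decidable by Tarski's theorem [24]. Running through all such descriptions shows that the certifiable systems form an r.e. set.

For (a), given a program, apply Theorem 1(b) with $r_0=1/2$ to the curve that is identically $1$ if the program never halts and identically $\infty$ otherwise. A set $S$ for this curve can be listed by simulating the program. No halting instance has a certificate. If every nonhalting instance had one, nonhalting would be r.e., which is false.

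Part (b) follows in the same way from the family with $r_*\in\{0,1\}$ in Corollary 1. ∎

The same argument applies to any algorithm that reports only valid gain bounds. It must fail to report a finite bound at amplitude one for some system of gain one with the stability properties in (a).

## 6. Examples

Each curve below satisfies Theorem 1 with $\kappa=1$ and $p=0$. Each is therefore realized on $(r_0,\infty)$ by a single-input, single-output system whose unforced origin is globally asymptotically and locally exponentially stable.

*An uncomputable gain.* Let $\varphi\equiv1+\sum4^{-e}$, where $e\ge1$ ranges over the indices of halting programs. No algorithm approximates this gain to arbitrary prescribed accuracy. More generally, the finite values of $\sup_r\gamma(r)$ for such stable systems are exactly the nonnegative lower semicomputable numbers.

*Dense jumps.* Let $\rho_1,\rho_2,\dots$ be a computable enumeration of the positive rationals, and let $\varphi(r)=1+\sum_{\rho_j<r}2^{-j}$. The gain stays between one and two and jumps at every rational amplitude above $r_0$.

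*Finite gains without a computable bound.* Let $\varphi(r)$ be one plus the longest running time among halting programs with index less than $r$. The gain is finite at every amplitude, but no computable function bounds it at all integer amplitudes.

## 7. Conclusion

This paper characterized the gain curves of forward complete, control-affine polynomial systems with rational coefficients. It also characterized the amplitudes at which a stable Wiener or bilinear system can begin to exceed a linearized gain of one. The two quantities optimized in [1], the gain and the amplitude up to which a gain bound holds, are uncomputable in general, and no semialgebraic enlargement of the CPA search class is complete.

The constructions are high-dimensional and deliberately degenerate. They do not settle the corresponding questions for low-order or generic systems. Theorem 2 concerns an exact gain level and does not assert that the gain of (13) is impossible to approximate. Convergence guarantees for gain computation thus need hypotheses beyond stability of the unforced system, and finding the weakest such hypotheses remains open.
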